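# Parametric Interval Temporal Logic: Optimizing Parameters of One Polarity in Exponential Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric HS (PHS) adds parametric bounds on interval lengths to Halpern and Shoham's interval temporal logic. Each parameter has a polarity, upward or downward. Bozzelli and Peron showed that, over infinite words and under the homogeneity assumption, one can decide whether some parameter valuation makes a formula satisfiable, or true in a given Kripke structure. For the full logic their procedure is non-elementary. In the same setting, we determine which values work. For every PHS formula and every set of parameters of the same polarity, we compute in exponential space a finite description of all their values that extend to a successful valuation. Optimizing these parameters therefore has the same space complexity as the two decision problems, which are EXPSPACE-complete for the full logic. For a fixed formula, the computation takes polynomial time. We also show that, for formulas of size $n$ with equal subformulas counted once, the least sufficient common value of the upward parameters is $2^{2^{\Theta(n^2)}}$ in the worst case. This holds for satisfiability and for model checking on a fixed four-state structure.

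## 1 Introduction

**Interval temporal logic HS.** Formulas of Halpern and Shoham's logic HS [7] are evaluated on intervals, and its modalities move between intervals along Allen's relations. The logic is undecidable in general. It becomes decidable over words under the *homogeneity assumption*, which makes a proposition true on an interval exactly when it is true at all its points. Over infinite words, HS then has the expressive power of LTL [2]. Under the same assumption, Della Monica, Montanari, Puppis and Sala [5] proved that satisfiability of the prefix–suffix fragment BE over finite words is EXPSPACE-complete. Bozzelli and Peron [4] studied constant bounds on differences of interval lengths, and obtained EXPSPACE-completeness for a fragment of the resulting logic.

**Parametric extensions of temporal logics.** A parameter stands for a time bound that the designer does not yet know, so one usually wants its best value. Alur, Etessami, La Torre and Peled [1] called this task *model measuring*. For parametric LTL with parameters of one polarity, they computed optimal valuations in polynomial space. Kupferman, Piterman and Vardi [8] introduced the alternating color technique for deciding whether a bound exists. Zimmermann [11] applied it to subsets of the parameters in order to optimize bounds in games.

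Bozzelli and Peron [3] introduced the parametric extension PHS of HS. Their main results, Theorems 2 and 3 of [3], state that the existence of a successful valuation is decidable, both for satisfiability and for model checking. The procedure for the full logic is non-elementary. For the fragment $\mathsf{P}(\mathsf{AB\overline B\,\overline B_w})$ they prove EXPSPACE-completeness and a doubly exponential bound on the values needed.

**Our contribution.** We strengthen these theorems from deciding existence to computing the successful values, and we do so for all PHS formulas. We also allow constant length bounds written in binary. Let $n$ be the size of the formula, with equal subformulas counted once. Let $m$ be the number of states of the Kripke structure, with $m=1$ for satisfiability.

1. The projection of the set of successful valuations on any $r$ parameters *of the same polarity* is determined by the values up to $(m+2)^{2^{O(rn^2)}}$. It can be computed in exponential space, and in polynomial time for a fixed formula (Theorem 2). The decision problems of [3] are the case $r=0$.
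2. If all parameters have the same polarity and values at most $M$, the models of the formula are accepted by a Büchi automaton with $(M+2)^{2^{O(n^2)}}$ states (Theorem 1). For a fixed formula this is polynomial in $M$.
3. If a successful valuation exists, there is one bounded by $m\cdot2^{2^{O(n^2)}}$. The exponent $n^2$ is optimal (Theorems 2 and 3).

The cutoff in item 1 and the size bound in item 2 both fail when polarities are mixed (Proposition 2).

The difficulty is that optimal values have exponentially many digits. Substituting a candidate value into the formula and running an exponential-space decision procedure would take doubly exponential space. In parametric LTL, one counter per bounded operator avoids the analogous loss. In PHS, a bound $M$ concerns about $M$ overlapping intervals at each position, and nested modalities move both their endpoints. Our main step, Lemma 2, strengthens the length constraints along a given model so that the formula stays true and only $2^{O(n^2)}$ counters are needed, whatever $M$ is.

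The general plan of building automata with counters and then pumping goes back to [1], and we use the colors of [8] in the manner of [11]. Lemma 1 is related to the bound on overlapping minimal witnesses in [5]. It uses first and last occurrences of types, a familiar device in two-variable logic [6].

## 2 Preliminaries

Let $\mathbb N_+=\mathbb N\setminus\{0\}$. A *trace* is an infinite word $w=w(0)w(1)\cdots$ over $2^{AP}$. In complexity bounds, $AP$ is the set of propositions occurring in the input formula.

**Kripke structures and Büchi automata.** A *Kripke structure* $\mathcal K$ is a finite directed graph without sinks, with an initial state and a labelling of states by subsets of $AP$. Its traces are the label sequences of the infinite paths from the initial state. A *Büchi NFA* accepts an infinite word if some run on it visits accepting states infinitely often. The traces of a Kripke structure with $m$ states are accepted by a Büchi NFA with $m$ states, all accepting. Nonemptiness of a Büchi NFA can be tested in nondeterministic logarithmic space by guessing a reachable accepting cycle.

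### 2.1 Allen's relations and HS

An *interval* is a set $I=[i,j]\subseteq\mathbb N$ with $i\le j$. Its length is $|I|=j-i+1$. The following table says when $[i',j']$ is an $X$-successor of $[i,j]$.

| $X$ | Condition | $X$ | Condition |
|---|---|---|---|
| $A$ | $i'=j$ | $E$ | $i<i'$ and $j'=j$ |
| $L$ | $j<i'$ | $D$ | $i<i'$ and $j'<j$ |
| $B$ | $i'=i$ and $j'<j$ | $O$ | $i<i'<j<j'$ |

We write $\overline X$ for the inverse of $X$, and $X_w$ for its reflexive closure. HS formulas are built from propositions by Boolean connectives and the modalities $\langle X\rangle$ and $[X]$, which quantify existentially and universally over $X$-successors. On a trace $w$, a proposition $p$ holds at $I$ iff $p\in w(h)$ for all $h\in I$. A trace satisfies a formula if the formula holds at $[0,0]$.

We use the abbreviations
$$\mathit{pt}=[B]\bot,\qquad \mathit{left}(\theta)=\langle B_w\rangle(\mathit{pt}\wedge\theta),\qquad \mathit{right}(\theta)=\langle E_w\rangle(\mathit{pt}\wedge\theta).$$

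## 3 Parametric Interval Temporal Logic

**Syntax and semantics.** There are two disjoint sets of parameters, the *upward* ones $u$ and the *downward* ones $\ell$. This distinction is their *polarity*. PHS formulas are built from $\top,\bot,p,\neg p$ by $\wedge$, $\vee$, the modalities of HS, and
$$\langle X\rangle_{\prec u},\qquad \langle X\rangle_{\succ\ell},\qquad [X]_{\prec\ell},\qquad [X]_{\succ u},$$
where ${\prec}\in\{<,\le\}$ and ${\succ}\in\{>,\ge\}$. A *valuation* $\alpha$ maps parameters to $\mathbb N_+$. A subscript $\sim z$ restricts the quantification to successors $J$ with $|J|\sim\alpha(z)$. We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at $[0,0]$.

In addition to this syntax from [3], we allow subscripts $\sim\kappa$ on both kinds of modality, for any binary constant $\kappa$ and any of the four comparisons. The *size* of a formula is its number of distinct subformulas, plus the bit length of its largest constant if it has any. Thus the constants in a formula of size $n$ are below $2^n$. A formula is *unipolar* if all its parameters have the same polarity. This places no restriction on constants.

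**Sets of valuations.** The successful valuations for satisfiability and model checking form the sets
$$S(\varphi)=\{\alpha:(w,\alpha)\models\varphi\text{ for some trace }w\},$$
$$V(\mathcal K,\varphi)=\{\alpha:(w,\alpha)\models\varphi\text{ for every trace }w\text{ of }\mathcal K\}.$$
The two decision problems ask whether these sets are nonempty.

For a set $W$ of valuations and a set $Z$ of parameters, the *projection* $W_Z\subseteq\mathbb N_+^Z$ consists of the restrictions to $Z$ of the members of $W$. A number $C\ge1$ is a *cutoff* for $W_Z$ if, for all $\gamma\in\mathbb N_+^Z$,
$$\gamma\in W_Z\iff\min(\gamma,C)\in W_Z,$$
with the minimum taken coordinatewise. In that case $C$ and the finite set $W_Z\cap[1,C]^Z$ describe $W_Z$ completely.

**Core formulas.** A *length atom* is an expression $\mathit{len}\prec u$, $\mathit{len}\succ\ell$ or $\mathit{len}\sim\kappa$. It tests the length of the current interval. Atoms of the first two kinds are *parametric*. *Core formulas* are built from $\top,\bot,p,\neg p$ and length atoms by $\wedge$, $\vee$, $\langle X\rangle$ and $[X]$, for $X\in\{B,\overline B,E,\overline E\}$.

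**Proposition 1.** *Every PHS formula of size $n$ can be translated in polynomial time into an equivalent core formula of size $O(n)$, with the same parameters and polarities.*

*Proof.* Replace $\langle X\rangle_{\sim z}\theta$ by $\langle X\rangle(\mathit{len}\sim z\wedge\theta)$, and $[X]_{\sim z}\theta$ by $[X](\mathit{len}\not\sim z\vee\theta)$. Treat constants in the same way. Then apply the following standard equivalences (cf. [10]) and their duals:
$$\begin{aligned}
\langle A\rangle\theta&\equiv\mathit{right}(\langle\overline B_w\rangle\theta),&
\langle\overline A\rangle\theta&\equiv\mathit{left}(\langle\overline E_w\rangle\theta),\\
\langle L\rangle\theta&\equiv\langle\overline B\rangle\langle A\rangle\theta,&
\langle\overline L\rangle\theta&\equiv\langle\overline E\rangle\langle\overline A\rangle\theta,\\
\langle D\rangle\theta&\equiv\langle B\rangle\langle E\rangle\theta,&
\langle\overline D\rangle\theta&\equiv\langle\overline B\rangle\langle\overline E\rangle\theta,\\
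\langle O\rangle\theta&\equiv\langle E\rangle(\langle B\rangle\top\wedge\langle\overline B\rangle\theta),&
\langle\overline O\rangle\theta&\equiv\langle B\rangle(\langle B\rangle\top\wedge\langle\overline E\rangle\theta),
\end{aligned}$$
and $\langle X_w\rangle\theta\equiv\theta\vee\langle X\rangle\theta$. Each original subformula contributes a constant number of new ones. ∎

Length atoms occur only positively in a core formula, so making them true on more intervals preserves satisfaction. In particular, so does raising an upward parameter or lowering a downward one. We call this *monotonicity*. Pushing a negation down to the atoms turns $\neg\psi$ into a core formula of the same size as $\psi$, with the polarities exchanged.

## 4 Computing parameter values for PHS

Subsection 4.1 builds automata for unipolar formulas under a given valuation. Subsection 4.2 uses them to compute projections for arbitrary formulas. Subsection 4.3 proves the lower bound on parameter values.

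### 4.1 Translation of unipolar formulas into Büchi automata

Fix a core formula $\psi$ of size $n$ and a trace $w$. We view $[i,j]$ as the cell in *row* $i$ and *column* $j$. The modalities for $B,\overline B$ move along a row, and those for $E,\overline E$ move along a column.

An *interpretation* $R$ assigns to each length atom $\lambda$ of $\psi$ the set $R_\lambda$ of intervals at which it is true. Atoms with constants must keep their usual meaning, while parametric atoms may be interpreted arbitrarily. A valuation $\alpha$ induces an interpretation $R^\alpha$. The *type* $\tau_R(i,j)$ is the set of subformulas of $\psi$ true at $[i,j]$ under $R$.

**Comparing rows.** Fix $R$, a column $k$, and a partition $\mathcal P_0$ of $[0,k]$ into intervals, called *segments*. Define equivalences $\approx_t$ and further partitions into segments as follows.

- $i\approx_t i'$ iff $i$ and $i'$ lie in the same segment of $\mathcal P_t$ and $\tau_R(i,k)=\tau_R(i',k)$.
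- $\mathcal P_{t+1}$ is obtained from $\mathcal P_t$ by cutting out, as singleton segments, the least and the greatest element of every $\approx_t$-class.

We speak of *$t$-segments* and *$t$-classes*. There are at most $2^n|\mathcal P_t|$ many $t$-classes, and cutting out one element adds at most two segments. Hence
$$|\mathcal P_t|\le 2^{(n+3)t}\,|\mathcal P_0|.\tag{1}$$

**Lemma 1.** *Suppose that $[i,j]\in R_\lambda$ implies $[i',j]\in R_\lambda$ for every length atom $\lambda$, all $i\le i'$ in the same $0$-segment, and all $j\ge k$. Then*
$$\tau_R(i,j)\subseteq\tau_R(i',j)\qquad\text{whenever } i\approx_n i',\ i\le i',\ j\ge k.$$
*The statement also holds with both the implication and the inclusion reversed.*

*Proof.* We prove the following by structural induction. If a subformula has modal depth at most $t$ and holds at $[i,j]$, where $i\approx_t i'$, $i<i'$ and $j\ge k$, then it holds at $[i',j]$.

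For length atoms this is the hypothesis. A proposition holds at $[i,j]$ iff it holds at $[i,k]$ and at $[k,j]$. Since the types at $[i,k]$ and $[i',k]$ agree, this settles $p$ and $\neg p$. The Boolean cases are immediate.

The formula $\langle B\rangle\theta$ holds at $[i,j]$ iff it holds at $[i,k]$ or $\theta$ holds at some $[i,j']$ with $k\le j'<j$. The first alternative passes to row $i'$ by equality of types, and the second by induction. The case $[B]\theta$ is the same, with a conjunction over these columns. The modalities for $\overline B$ inspect only columns beyond $j$, so induction applies directly.

The formulas $[E]\theta$ and $\langle\overline E\rangle\theta$ always pass to later rows. For the two remaining cases, note that $[i,i']$ lies in a non-singleton $t$-segment. It therefore contains no least or greatest element of a $(t-1)$-class.

- Let $\langle E\rangle\theta$ hold at $[i,j]$ with witness row $h>i$. If $h>k$, then $h>i'$ and we are done. Otherwise let $h^+$ be the greatest element of the $(t-1)$-class of $h$. By induction $\theta$ holds at $[h^+,j]$. Since $h^+>i$, we have $h^+>i'$.
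- Let $[\overline E]\theta$ hold at $[i,j]$, and let $h<i'$. The least element $h^-$ of the $(t-1)$-class of $h$ is below $i'$, hence below $i$. So $\theta$ holds at $[h^-,j]$, and by induction at $[h,j]$.

For the reversed statement, apply the first one to $\neg\psi$ with the complemented interpretation. This leaves the relations $\approx_t$ unchanged. ∎

**Strengthening the length constraints.** Under $R^\alpha$, the number of rows that behave differently beyond a given column can grow with $\alpha$. The next lemma removes this dependence.

**Lemma 2.** *There is a number $N=2^{O(n^2)}$, depending only on $n$, with the following property. If $\psi$ is unipolar and $(w,\alpha)\models\psi$, then there is an interpretation $R$ such that:*

1. *$R_\lambda\subseteq R^\alpha_\lambda$ for all $\lambda$, and $\psi\in\tau_R(0,0)$;*
2. *for every $k$, there are at most $N$ distinct sequences $(\tau_R(i,j))_{j\ge k}$ with $i\le k$.*

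*Proof.* Assume first that the parameters are upward. Call $R$ *increasing* if, for each parametric atom $\lambda$ and all $i\le i'\le j$, membership $[i,j]\in R_\lambda$ implies $[i',j]\in R_\lambda$. We start with $R=R^\alpha$ and shrink the sets of the parametric atoms one at a time. Throughout, $R$ stays increasing and $\psi\in\tau_R(0,0)$.

*Construction.* Let $\lambda$ be an atom not yet treated. Then $R_\lambda=\{I:|I|\le b\}$ for some $b\ge0$. If $b=0$, its truth value is constant and we leave it unchanged. Otherwise split $\mathbb N$ into consecutive *windows* of length $b$. Let $k(i)$ be the last element of the window containing $i$.

For a window with last element $k$, partition $[0,k]$ by cutting just before the window and making every row greater than $k-2^n$ a singleton. This partition $\mathcal P_0$ has at most $2^n+2$ segments. It satisfies the hypothesis of Lemma 1. For parametric atoms this holds because $R$ is increasing. For the other atoms it holds because an interval from a non-singleton segment to a column $j\ge k$ is longer than every constant.

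Form the $t$-segments and $t$-classes for this $k$, and retain those inside the window. Doing so for all windows defines $t$-segments and $t$-classes on $\mathbb N$. *In column $j$* we use these segments and classes for the rows $i$ with $k(i)\le j$. Every other row $i\le j$ counts there as a singleton segment and a singleton class. Write $\tau=\tau_R$. For $t\ge n$, each column $j$ has the following properties.

- **(a)** If $i\le i'$ lie in the same $t$-class, then $\tau(i,j)\subseteq\tau(i',j)$.
- **(b)** The least and the greatest element of a $t$-class are singleton $t'$-segments for all $t'>t$.

Let $\rho_t(i,j)$ be the least element of the $t$-class of $i$ in column $j$. Let $\sigma(i,j)$ be the least element of the $(3n+1)$-segment of $i$ in that column. Define
$$R'_\lambda=\{[i,j]:[\sigma(i,j),j]\in R_\lambda\},$$
and let $R'$ agree with $R$ on the other atoms. Since $\sigma(i,j)\le i$, we have $R'_\lambda\subseteq R_\lambda$. Since $\sigma(i,j)$ is nondecreasing in $i$, the interpretation $R'$ is increasing. Write $\tau'=\tau_{R'}$.

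*Preservation of truth.* We claim that for every subformula $\eta$ of modal depth $e$, every $t$ with $n\le t\le 3n-2e$, and every interval $[i,j]$,
$$\eta\in\tau(\rho_t(i,j),j)\ \Longrightarrow\ \eta\in\tau'(i,j).\tag{2}$$
Taking $\eta=\psi$, $t=n$ and $i=j=0$ then gives $\psi\in\tau'(0,0)$.

We prove (2) by induction on $\eta$. Put $i^*=\rho_t(i,j)$ and assume $\eta\in\tau(i^*,j)$.

Let $\eta=\lambda$. By (b), the row $i^*\le i$ is a singleton $(3n+1)$-segment, so $i^*\le\sigma(i,j)$. Thus $[\sigma(i,j),j]\in R_\lambda$, as required. Any other atomic formula belongs to $\tau(i,j)$ by (a), and its meaning has not changed. The Boolean cases follow by induction with the same $t$.

For the modalities of $B$ and $\overline B$, consider the sequence $\bar\tau(j')=\tau(\rho_t(i,j'),j')$ for $j'\ge i$. Before column $k=k(i)$ it follows row $i$. From column $k$ on it follows row $\rho_t(i,k)$. These two rows have the same type in column $k$. Splitting the range of quantification at $k$ therefore gives
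$$\langle B\rangle\theta\in\bar\tau(j)\iff\theta\in\bar\tau(j')\text{ for some }j'\text{ with } i\le j'<j,$$
$$\langle\overline B\rangle\theta\in\bar\tau(j)\iff\theta\in\bar\tau(j')\text{ for some }j'>j,$$
and the corresponding equivalences for $[B]\theta$ and $[\overline B]\theta$. In all four cases, induction with the same $t$ proves (2).

The other four cases take place within column $j$.

- Let $\eta=[E]\theta$ and $i<h\le j$. The row $i^*<h$ is a singleton $(t+1)$-segment, so $\rho_{t+1}(h,j)>i^*$. Hence $\theta\in\tau(\rho_{t+1}(h,j),j)$, and induction gives $\theta\in\tau'(h,j)$.
- Let $\eta=[\overline E]\theta$. By (a), $\eta\in\tau(i,j)$. For $h<i$ we have $\rho_t(h,j)\le h<i$. Hence $\theta\in\tau(\rho_t(h,j),j)$, and induction gives $\theta\in\tau'(h,j)$.
- Let $\eta=\langle E\rangle\theta$. By (a), $\eta\in\tau(i,j)$, so $\theta\in\tau(h,j)$ for some $h>i$. By (a) again, we may take $h$ greatest in its $t$-class. Then $\rho_{t+1}(h,j)=h$ by (b), and induction gives $\theta\in\tau'(h,j)$.
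- Let $\eta=\langle\overline E\rangle\theta$. Then $\theta\in\tau(h,j)$ for some $h<i^*$. As $i^*$ is a singleton $(t+1)$-segment, the whole $(t+1)$-class of $h$ lies below $i^*$. By (a), we may take $h$ greatest in that class. Then $\rho_{t+2}(h,j)=h$, and induction gives $\theta\in\tau'(h,j)$ with $h<i$.

The index $t$ grows by at most two when the depth falls by one, so each use of the induction hypothesis is within the allowed range. This proves (2). We replace $R$ by $R'$ and continue with the next atom.

*Counting rows.* Fix any column $k$ and consider the set $R'_\lambda$ just built. If $i$ lies at least two windows before the window of $k$, then $[\sigma(i,j),j]$ is longer than $b$ for every $j\ge k$.

The remaining rows $i\le k$ lie in at most two windows. Take two of them, $i$ and $i'$, in the same $(3n+1)$-segment of a window, and let $j\ge k$. If $j\ge k(i)$, then $\sigma(i,j)=\sigma(i',j)$. If $j<k(i)$, then $\sigma$ fixes both rows, and both intervals have length at most $b$. In either case $R'_\lambda$ does not distinguish $[i,j]$ from $[i',j]$.

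By (1), we can thus cut $[0,k]$ into $2^{O(n^2)}$ segments such that, for each $j\ge k$, membership of $[i,j]$ in $R'_\lambda$ depends only on the segment of $i$. Later steps do not change this set. For the atoms with constants, $2^n+1$ segments suffice.

When all atoms have been treated, take all these cuts together. This gives a partition of $[0,k]$ with $2^{O(n^2)}$ segments that satisfies both versions of the hypothesis of Lemma 1 for the final $R$. Rows in the same resulting $n$-class have equal types in all columns $j\ge k$. By (1), there are $2^{O(n^2)}$ such classes.

*Downward parameters.* Now an untreated atom has $R_\lambda=\{I:|I|>b\}$, and the invariant is that membership passes to earlier rows. Use the reversed version of Lemma 1, and define $\rho_t$ and $\sigma$ by greatest elements. These elements are at most $j$ in column $j$. Since $\sigma(i,j)\ge i$ and $\sigma$ is nondecreasing in $i$, we again have $R'_\lambda\subseteq R_\lambda$, and the invariant is preserved.

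The argument for $B,\overline B$ used only equality of types in column $k(i)$. The counting used only that $\sigma$ picks one element of each segment. Both remain valid. All other cases concern a single column $j$. They follow from those above by reversing the order of $[0,j]$ and exchanging $E$ with $\overline E$. ∎

**Construction of the automaton.** Lemma 2 allows an automaton to guess the types column by column while keeping the rows in at most $N$ groups.

**Theorem 1.** *Let $\psi$ be a unipolar PHS or core formula of size $n$, and let $\alpha$ have values at most $M$ (take $M=0$ if there are no parameters). The language $\{w:(w,\alpha)\models\psi\}$ is accepted by a Büchi NFA whose states are bit strings of length $2^{O(n^2)}\log(M+2)$. Given $\psi$ and $\alpha$, its initial state, accepting states and transitions can be recognized in space linear in this length.*

*Proof.* By Proposition 1, assume that $\psi$ is a core formula. The *neighbors* of $[i,j]$ for $B,\overline B,E,\overline E$ are $[i,j-1]$, $[i,j+1]$, $[i+1,j]$, $[i-1,j]$ respectively, whenever these are intervals. A *certificate* for $w$ labels each interval with a set $\tau(i,j)$ of subformulas, subject to the following conditions.

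1. $\psi\in\tau(0,0)$, and no label contains $\bot$. A label containing a conjunction contains both conjuncts. A label containing a disjunction contains a disjunct.
2. If $p\in\tau(i,j)$, then $p\in w(j)$ and, when $i<j$, also $p\in\tau(i,j-1)$. If $\neg p\in\tau(i,j)$, then either $p\notin w(j)$, or $i<j$ and $\neg p\in\tau(i,j-1)$.
3. Every length atom in $\tau(i,j)$ is true at $[i,j]$ under $\alpha$.
4. If a label contains $\langle X\rangle\theta$, the $X$-neighbor exists and its label contains $\theta$ or $\langle X\rangle\theta$. If a label contains $[X]\theta$ and the $X$-neighbor exists, the neighbor's label contains $\theta$ and $[X]\theta$.
5. If $\langle\overline B\rangle\theta\in\tau(i,j)$, then $\theta\in\tau(i,j')$ for some $j'>j$.

By structural induction, every formula in a label of a certificate is true there under $\alpha$. Condition 5 covers the only direction with an infinite chain of neighbors. Conversely, if $(w,\alpha)\models\psi$, the labelling $\tau_R$ of Lemma 2 is a certificate.

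After reading $w(k)$, the automaton has distributed the rows $0,\dots,k$ among groups with names in $\{1,\dots,N\}$. Its state records:

- the names in use, and for each group a label shared by its rows in column $k$;
- the groups of row $0$ and row $k$;
- the set of pairs (group of $i$, group of $i+1$) for $i<k$;
- for each group, the least and the greatest value of $k-i+1$ over its rows $i$, both truncated at $M+2^n$;
- a set of *pending* pairs, each consisting of a group and a subformula.

Initially there are no groups. On each letter, the automaton guesses a map from the old groups to the new ones, the group of the new row, and the new labels. Groups may merge but never split. The second, third and fourth components are determined by these guesses and the old state.

A run thus defines a labelling of all intervals, and its transitions can check conditions 1–4 exactly. Conditions along a row compare the label of a group with that of its image. Conditions along a column use the recorded pairs. Missing neighbors concern only row $0$ and the new row. Finally, a length atom holds for all rows of a group iff it holds for the two recorded lengths.

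For condition 5 we use the breakpoint construction of [9]. If the pending set is empty, a transition first fills it with all pairs $(g,\theta)$ such that $\langle\overline B\rangle\theta$ is in the old label of $g$. Every transition carries the pending pairs along the guessed map and deletes those whose formula occurs in the new label. A state is accepting iff its pending set is empty.

A request that is never fulfilled persists by condition 4, so it prevents infinitely many visits to accepting states. If all requests are fulfilled, every filling is eventually emptied. Hence accepting runs define certificates, and accepted traces are models.

Conversely, given a model, take $\tau_R$ from Lemma 2 and group the rows at time $k$ by their sequences $(\tau_R(i,j))_{j\ge k}$. There are at most $N$ groups, and they only merge as $k$ grows. This yields an accepting run.

A state takes $O(N^2+N(n+\log(M+2)))$ bits. A transition is checked within the same space by enumerating the possible maps. ∎

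### 4.2 Solving the optimization problems

**Alternating colors.** Following [8], we color a trace with a fresh proposition $c$. A *$c$-block* is a maximal set of consecutive positions on which $c$ is constant. We use only colorings whose blocks are all finite. Put
$$\mathit{diff}_c=\mathit{left}(c)\leftrightarrow\neg\mathit{right}(c),\qquad
\chi_c=\langle B_w\rangle(\neg\mathit{diff}_c\wedge\langle B\rangle\mathit{diff}_c).$$
The formula $\chi_c$ holds exactly at the intervals that meet at least three $c$-blocks.

Let $Y$ be a set of parameters of one polarity in a core formula $\psi$. The formula $\psi[Y/c]$ replaces every atom with a parameter from $Y$ by $\neg\chi_c$ if $Y$ is upward, and by $\chi_c$ if $Y$ is downward. A coloring is *coarse* for $\alpha$ if all blocks have length at least $\alpha(y)$ for every $y\in Y$. It is *fine* for $\alpha$ if all blocks have length less than $\alpha(y)/2$ for every $y\in Y$.

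**Lemma 3.** *On a colored trace, the following implications hold under $\alpha$.*

| | coarse coloring | fine coloring |
|---|---|---|
| $Y$ upward | $\psi\Rightarrow\psi[Y/c]$ | $\psi[Y/c]\Rightarrow\psi$ |
| $Y$ downward | $\psi[Y/c]\Rightarrow\psi$ | $\psi\Rightarrow\psi[Y/c]$ |

*Proof.* Let $y\in Y$. For a coarse coloring, $\chi_c$ at $I$ implies $|I|>\alpha(y)$. For a fine coloring, $\neg\chi_c$ at $I$ implies $|I|<\alpha(y)$. These facts and their contrapositives give the four implications for atoms. Monotonicity extends them to $\psi$. ∎

**Lemma 4.** *Let a Büchi NFA with fewer than $q$ states accept $w_0w_1\cdots$, where the $w_i$ are nonempty finite words. Each of the following can be achieved by replacing every $w_i$ with a nonempty word $w_i'$ over the letters of $w_i$, so that $w_0'w_1'\cdots$ is accepted.*

1. *(Shrinking.) All $w_i'$ have length at most $2q$.*
2. *(Stretching.) For any given $\delta\ge1$, all $w_i'$ have length between $\delta$ and $(\delta+1)q$, provided that all $w_i$ have length $q$.*

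*Proof.* Fix an accepting run and consider its part on $w_i$. For shrinking, keep the first transition. In the remainder, mark an accepting state if there is one, and any state otherwise. Remove all cycles before the mark and all cycles after it. For stretching, the part contains a cycle of length between $1$ and $q$. Insert $\delta$ further copies of it. Both operations leave infinitely many visits to accepting states. ∎

**Reduction to one auxiliary parameter.** Let $\varphi$ be any PHS formula of size $n$, and let $W$ be $S(\varphi)$ or $V(\mathcal K,\varphi)$. Let $Z$ be a set of parameters of $\varphi$ of the same polarity.

Translate $\varphi$ into a core formula. Replace the downward parameters outside $Z$ by the constant $1$, and the upward parameters outside $Z$ by a single new upward parameter $x$, which need not occur. Call the result $\varphi'$. By monotonicity, $\gamma\in W_Z$ iff $\gamma$ is successful for $\varphi'$ together with some value of $x$.

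We now define a core formula $\psi$ and a Büchi NFA $\mathcal G$ with $m$ states, all accepting.

- For satisfiability, $\psi=\varphi'$, and $\mathcal G$ has one state and accepts every trace.
- For model checking, $\psi=\neg\varphi'$, and $\mathcal G$ accepts the traces of $\mathcal K$.

From here on, polarities refer to $\psi$. Thus $x$ is upward in the first case and downward in the second. Let $F$ be the set of $\gamma\in\mathbb N_+^Z$ such that, for every sufficiently large value of $x$, some trace of $\mathcal G$ satisfies $\psi$ under $\gamma$ and that value.

If $x$ is upward, it is equivalent to require this for some value of $x$. If $x$ is downward, it is equivalent to require it for every value. Hence $F=W_Z$ for satisfiability, and $F$ is the complement of $W_Z$ for model checking.

Put $\psi_c=\psi[\{x\}/c]$. This formula is unipolar and has size $O(n)$. A *$\gamma$-model* is a $c$-colored trace of $\mathcal G$ that satisfies $\psi_c$ under $\gamma$.

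**Lemma 5.** *Let $\gamma\in\mathbb N_+^Z$ have values at most $M$.*

1. *If $\gamma\in F$, then for every sufficiently large $\beta$ there is a $\gamma$-model whose blocks all have length $\beta$.*
2. *If, for arbitrarily large $\beta$, there is a $\gamma$-model whose block lengths are bounded and at least $\beta$, then $\gamma\in F$.*
3. *Membership of $\gamma$ in $F$ can be tested in nondeterministic space $O(\log m)+2^{O(n^2)}\log(M+2)$.*

*Proof.* We use Lemma 3 with $Y=\{x\}$.

(1) If $x$ is upward, take a trace that works for some value $\beta_0$ of $x$. Blocks of any length $\beta\ge\beta_0$ give a coarse coloring. If $x$ is downward, take a trace that works for the value $2\beta+1$. Blocks of length $\beta$ give a fine coloring.

(2) If $x$ is upward, take one of the given models. Its coloring is fine for all sufficiently large values of $x$. If $x$ is downward, the model given for $\beta$ is coarse for the value $\beta$. So arbitrarily large values work, and hence all values do.

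(3) Let $\mathcal B$ be the product of $\mathcal G$, which ignores colors, with the automaton of Theorem 1 for $\psi_c$ and $\gamma$. Let $q$ exceed its number of states by one.

If $x$ is upward, then $\gamma\in F$ iff $\mathcal B$ accepts a word whose blocks have length at most $2q$. The forward direction follows from (1) by shrinking. Conversely, such a coloring is fine for the value $4q+1$.

If $x$ is downward, then $\gamma\in F$ iff $\mathcal B$ accepts a word whose blocks have length exactly $q$. For the forward direction, this coloring is fine for the value $2q+1$. The converse follows by stretching and (2).

Either condition is a nonemptiness test for $\mathcal B$ extended by the current color and a counter up to $2q$. It takes nondeterministic space $O(\log q)$. ∎

**Bounding the relevant values.** We next show that values far above all the remaining ones are interchangeable.

**Lemma 6.** *There is an integer $T=2^{O(n^2)}$ for which $f(v)=m(v+2)^T$ has the following property. Let $Y\subseteq Z$ be nonempty and $v\ge0$. Suppose that $\gamma$ and $\gamma'$ agree outside $Y$, are at most $v$ outside $Y$, and are at least $f(v)$ on $Y$. Then $\gamma\in F$ iff $\gamma'\in F$.*

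*Proof.* Take a second fresh color $d$. Let $\mathcal B$ be the product of $\mathcal G$ with the automaton of Theorem 1 for $\psi_c[Y/d]$ and the common values outside $Y$. Let $q$ exceed its number of states by one. By Theorem 1, we can choose $T=2^{O(n^2)}$, depending only on $n$, so that $4q+1\le f(v)$.

By symmetry, assume $\gamma\in F$. Put $\delta=\max_{y\in Y}\gamma(y)$ if $Y$ is upward, and $\delta=q$ if $Y$ is downward. For every sufficiently large $\beta$, Lemma 5(1) gives a $\gamma$-model with $c$-blocks of length $\beta\delta$. Color it with $d$-blocks of length $\delta$. This coloring is coarse for $\gamma$ in the upward case and fine for $\gamma$ in the downward case. By Lemma 3, $\mathcal B$ accepts the resulting word.

Apply Lemma 4 to its $d$-blocks. In the upward case, shrink them to length at most $2q$. In the downward case, stretch them to length at least $\max_{y\in Y}\gamma'(y)$. Both colors are constant on each old $d$-block. So the new pieces are again the $d$-blocks, and each $c$-block still consists of $\beta$ of them.

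The new $d$-coloring is fine for $\gamma'$ in the upward case and coarse for $\gamma'$ in the downward case. By Lemma 3, erasing $d$ leaves a $\gamma'$-model. Its $c$-block lengths are bounded and at least $\beta$. Lemma 5(2) gives $\gamma'\in F$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\varphi$ be a PHS formula of size $n$. Let $W=V(\mathcal K,\varphi)$ for a Kripke structure with $m$ states, or let $W=S(\varphi)$ and $m=1$. Let $Z$ be a set of $r\ge0$ parameters of $\varphi$, all of the same polarity.*

1. *The projection $W_Z$ has a cutoff $C\le(m+2)^{2^{O(rn^2)}}$.*
2. *One can compute $C$ and list $W_Z\cap[1,C]^Z$ in work space $2^{O((r+1)n^2)}\log^2(m+2)$. For fixed $\varphi$, one can do so in polynomial time.*
3. *If $W\neq\emptyset$, then $W$ contains a valuation bounded by $m\cdot2^{2^{O(n^2)}}$.*

*Proof.* (1) For $r=0$ take $C=1$. Otherwise let $v_0=0$, $v_{t+1}=f(v_t)$ and $C=v_r$. Induction gives $v_t+2\le(m+2)^{(T+1)^t}$, which is the stated bound.

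If all values of $\gamma$ are below $C$, there is nothing to prove. Otherwise at most $r-1$ of its values lie in the $r$ ranges $[v_t,v_{t+1})$ with $t<r$. Choose $t$ whose range contains no value, and put $Y=\{z\in Z:\gamma(z)\ge v_{t+1}\}$. Lemma 6, with $v=v_t$, applies to $\gamma$ and $\min(\gamma,C)$. So $C$ is a cutoff for $F$ and for its complement, and hence for $W_Z$.

(2) Enumerate $[1,C]^Z$ and apply Lemma 5(3) to each element. By Savitch's theorem, each test can be made deterministic by squaring its space. This gives the stated bound. For fixed $\varphi$, the number $C$ is polynomial in $m$. There are then polynomially many tests, each in nondeterministic logarithmic space and hence in polynomial time.

(3) Set all downward parameters to $1$. If there are no upward parameters, we are done. Otherwise apply the construction with $Z$ the set of all upward parameters of $\varphi$. By monotonicity, $W_Z$ contains a valuation whose values are all at least $f(0)$. By Lemma 6 with $Y=Z$ and $v=0$, it contains the constant valuation $f(0)=m2^T$. ∎

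**Corollary 1.**

1. *Satisfiability and model checking for full PHS are EXPSPACE-complete.*
2. *Let $W$ be as in Theorem 2 and nonempty, and let $Z\ne\emptyset$. Measure a valuation by the maximum, the minimum or the sum of its values on $Z$. If $Z$ is upward, the least measure of a member of $W$ and all minimal elements of $W_Z$ are computable in exponential space. If $Z$ is downward, the supremum of the measures, possibly infinite, is computable in exponential space.*

*Proof.* The upper bound in (1) is the case $Z=\emptyset$. Hardness holds already for $\mathsf{P}(\mathsf{AB\overline B\,\overline B_w})$, by Theorems 2 and 3 of [3].

For (2), note that $r\le n$. For upward $Z$, all minimal elements lie in $[1,C]^Z$, and minimality is tested by decreasing one coordinate at a time. For downward $Z$, the maximum and the sum are unbounded iff some listed valuation has a coordinate $C$. The minimum is unbounded iff the constant valuation $C$ is listed. In all other cases the optimum is attained in the list. ∎

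The restriction to one polarity cannot be dropped from Theorem 1 or from the cutoff in Theorem 2.

**Proposition 2.** *There are PHS formulas $\varphi_1,\varphi_2$, each with one upward and one downward parameter, such that:*

1. *$S(\varphi_1)$ has no cutoff;*
2. *when both parameters equal $M+1$, every Büchi NFA for $\varphi_2$ has at least $2^M$ states.*

*Proof.* For $\varphi_1=\langle A\rangle_{\le u}\langle B\rangle_{\ge\ell}\top$, the successful valuations are those with $\ell<u$. They include $(\ell,u)=(C,C+1)$ but not $(C,C)$.

Let
$$\varphi_2=[A][A]_{\le\ell}\bigl(\langle\overline B_w\rangle_{<u}\top\vee(\mathit{left}(p)\leftrightarrow\mathit{right}(p))\bigr).$$
Its models under the given valuation are the words $y^\omega$ with $|y|=M$. Accepting runs on distinct models $y^\omega$ and $z^\omega$ must be in different states after $M$ letters, since otherwise $yz^\omega$ would be accepted. ∎

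### 4.3 A matching lower bound on parameter values

As in [3], we force a long computation of a binary counter. There, a formula of size polynomial in $n$ handles a counter with $2^n$ bits. Using $\langle D\rangle$ and $\langle\overline D\rangle$, we handle more than $2^{n^2}$ bits with $O(n)$ subformulas.

**Lemma 7.** *For every $n\ge1$ there are HS formulas $\xi_n$ and $\mathit{goal}$, of total size $O(n)$ and over $2n+3$ propositions, such that $\xi_n$ has exactly one model. In this model $\mathit{goal}$ holds at some point, but at no point before $2^{2^{n^2}}$.*

*Proof.* Each position has a *level* $t\in[0,n]$, given by propositions $e_0,\dots,e_n$, and a *digit* $a\in[0,2^n-1]$, given in binary by $n$ propositions. We write this pair as $(t,a)$. The two remaining propositions are $\mathit{bit}$ and $\mathit{carry}$. A requirement $\theta$ on all intervals is imposed by $[A][A]\theta$.

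*Pages.* Let $U_n$ be the empty word, and for $t<n$ let
$$U_t=(t+1,0)\,U_{t+1}\,(t+1,1)\,U_{t+1}\cdots(t+1,2^n-1)\,U_{t+1}.$$
A *page* is the word $(0,0)U_0$. It lists a complete $2^n$-ary tree of height $n$ in preorder, so its length $H$ exceeds $2^{n^2}$. We impose two requirements.

- **(i)** Every position has exactly one level. Position $0$ has level $0$, and positions of level $0$ have digit $0$. A position of level $t<n$ is followed by $(t+1,0)$.
- **(ii)** Let $i$ carry $(t,a)$ with $t\ge1$, and let $j$ be the first later position of level at most $t$. If $a<2^n-1$, then $j$ carries $(t,a+1)$. Otherwise $j$ has level below $t$.

Downward induction on $t$ shows that each position of level $t$ is then followed by $U_t$ and next by a position of level at most $t$. So (i) and (ii) hold exactly when the levels and digits form an infinite sequence of pages.

These requirements have size $O(n)$. The formulas $\mathit{low}_t=e_0\vee\dots\vee e_t$ have $O(n)$ subformulas altogether. Uniqueness of levels says that no point satisfies $e_t\wedge\mathit{low}_{t-1}$. The intervals $[i,j]$ in (ii) are defined by
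$$\neg\mathit{pt}\wedge\mathit{left}(e_t)\wedge\mathit{right}(\mathit{low}_t)\wedge\neg\langle D\rangle(\mathit{pt}\wedge\mathit{low}_t).$$
The tests that a digit is zero, that it is maximal, and that the right digit is the successor of the left digit are Boolean circuits of size $O(n)$ over endpoint bits. All levels share these tests, so each level adds only $O(1)$ subformulas.

*Matching consecutive pages.* Let $\mathit{same}$, of size $O(n)$, say that the two endpoint digits agree. The formula
$$\mathit{adj}=\langle E\rangle\mathit{left}(e_0)\wedge\neg\langle E\rangle\bigl(\mathit{left}(e_0)\wedge\langle E\rangle\mathit{left}(e_0)\bigr)$$
says that the endpoints lie in consecutive pages. Define
$$\begin{aligned}
\mathit{eq}_0&=\mathit{adj}\wedge\mathit{left}(e_0)\wedge\mathit{right}(e_0),\\
\mathit{eq}_t&=\mathit{adj}\wedge\mathit{left}(e_t)\wedge\mathit{right}(e_t)\wedge\mathit{same}\wedge\neg\langle D\rangle\mathit{eq}_{t-1}\wedge\neg\langle\overline D\rangle\mathit{eq}_{t-1}.
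\end{aligned}$$

We claim that $\mathit{eq}_t$ holds exactly at the intervals $[i,i+H]$ with $i$ of level $t$. This is clear for $t=0$. For $t\ge1$, let $i$ and $j$ have level $t$ and lie in consecutive pages. By induction, $\langle D\rangle\mathit{eq}_{t-1}$ holds at $[i,j]$ iff some $h$ of level $t-1$ satisfies $i<h<j-H$. Likewise, $\langle\overline D\rangle\mathit{eq}_{t-1}$ holds iff some such $h$ satisfies $j-H<h<i$.

Both formulas thus fail iff no position of level $t-1$ lies between $i$ and $j-H$. This means that the two nodes have the same parent. Two nodes with the same parent coincide iff their digits agree, which proves the claim.

Consequently $\mathit{eq}=\bigvee_t\mathit{eq}_t$ has size $O(n)$ and defines the intervals $[i,i+H]$.

*The counter.* The formula $\xi_n$ consists of (i), (ii) and the following requirements.

- The proposition $\mathit{bit}$ is false on the first page.
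- The proposition $\mathit{carry}$ holds at every position of level $0$. At any other position it holds iff $\mathit{carry}$ and $\mathit{bit}$ both hold at the preceding position.
- On every $\mathit{eq}$-interval, $\mathit{right}(\mathit{bit})$ is the exclusive or of $\mathit{left}(\mathit{bit})$ and $\mathit{left}(\mathit{carry})$.

These add $O(1)$ subformulas to those already defined, and they determine the trace. Page number $\nu$, counting from $0$, holds $\nu\bmod2^H$ with the least significant bit first. Let $\mathit{goal}$ say that $\mathit{bit}$ holds and the next position has level $0$. It first holds on page $2^{H-1}\ge2^{2^{n^2}}$. ∎

**Theorem 3.** *There are a four-state Kripke structure $\mathcal K_0$ and, for every $n\ge1$, PHS formulas $\varphi_n,\varphi_n'$ with $O(n)$ distinct subformulas such that $S(\varphi_n)$ and $V(\mathcal K_0,\varphi'_n)$ are nonempty and contain only values greater than $2^{2^{n^2}}$. The formulas use two propositions, one upward parameter and no constants.*

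*Proof.* Number the propositions of Lemma 7 as $p_1,\dots,p_{2n+3}$. Encode a letter by a position labelled $\{\#\}$ followed by $2n+3$ positions without $\#$. The $s$-th of these carries the proposition $o$ iff $p_s$ belongs to the letter.

The formula $\mathit{length}_s=\langle B\rangle^{s-1}\top\wedge\neg\langle B\rangle^s\top$ defines the intervals of length $s$. For $s\le2n+5$ these formulas have $O(n)$ subformulas altogether. So a formula $\mathit{code}$ of size $O(n)$ can say that $\#$ holds exactly at the multiples of $2n+4$ and that $o$ is false there.

Write an HS formula $\theta$ using only Boolean connectives and the existential modalities for $B,\overline B,E,\overline E$. Define a translation $\theta^*$ that commutes with the Boolean connectives and satisfies
$$\begin{aligned}
p_s^*&=[B_w][E_w]\bigl((\mathit{pt}\wedge\#)\to\langle A\rangle(\mathit{length}_{s+1}\wedge\mathit{right}(o))\bigr),\\
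(\langle X\rangle\theta)^*&=\langle X\rangle\bigl(\mathit{left}(\#)\wedge\mathit{right}(\#)\wedge\theta^*\bigr).
\end{aligned}$$
By induction, $\theta$ holds at $[i,j]$ iff $\theta^*$ holds at $[(2n+4)i,(2n+4)j]$ in the encoded trace.

Put $\zeta_n=\mathit{code}\wedge\xi_n^*$ and $\eta_n=\langle A\rangle_{\le u}\,\mathit{right}(\#\wedge\mathit{goal}^*)$. Let
$$\varphi_n=\zeta_n\wedge\eta_n,\qquad\varphi_n'=\neg\zeta_n\vee\eta_n.$$
After negations are pushed to the propositions, both have size $O(n)$.

Let $\mathcal K_0$ have one state for each subset of $\{\#,o\}$, all transitions, and initial state $\{\#\}$. Its traces include the unique model of $\zeta_n$. In both problems, a value of $u$ is therefore successful iff it exceeds the first position of that model at which $\#\wedge\mathit{goal}^*$ holds. Lemma 7 completes the proof. ∎

## 5 Conclusion

Over infinite words and under homogeneity, the successful values of any set of PHS parameters of one polarity can be computed in exponential space. This is the space already required by the existence problems for the fragment treated in [3]. The worst-case dependence of the least common upward bound on the formula size is $2^{2^{\Theta(n^2)}}$.

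Two quantitative questions remain open. We do not know whether the cutoff of Theorem 2 must grow as stated with the number of parameters. Also, Theorem 3 relies on sharing subformulas, and the exact bound may be smaller when size is measured by the syntax tree.
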